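\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{\Large Reversals of equilibrium selection among identical learners in network coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how irregularly the long-run outcome of a network coordination game can depend on agents' precision, the ratio of decision accuracy to forgetfulness. I use the deterministic experience-weighted attraction model of \citet{guo}, with identical agents and a conflict between efficiency and risk dominance. Below an explicit bound on precision, any two disjoint compact sets of precisions can be prescribed. On a suitable network, the risk-dominant action takes over nearly the whole population on the first set, while the efficient action persists in nearly the whole population on the second. This holds under belief-based learning. If mis-coordination payoffs are not too negative, it also holds above an explicit threshold of attention to forgone payoffs, and fails below that threshold. Under belief-based learning, the exact number of stable fixed points can also be prescribed on finitely many disjoint compact sets of precisions. All numbers from two upwards are attainable at all precisions, jointly with any number of pure Nash equilibria from two upwards. All positive numbers of stable fixed points are attainable below the bound.
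\end{abstract}

\newpage

\section{Introduction}

Models of bounded rationality are often used to predict what happens when people become more careful or remember more. For coordination games there is a natural guess. Very noisy agents end up favouring the risk-dominant action, and past some level of precision they can also sustain the efficient one. This paper shows that on networks this guess can fail any number of times, at precisions chosen in advance.

The starting point is \citet{guo}, who studies experience-weighted attraction (EWA) learning in network coordination games and calls a stable fixed point a behavioural equilibrium (BE). He describes the two ends of the parameter range for a given network. When agents are very inaccurate or forgetful, all of them favour the risk-dominant action (his Proposition 2). When they are very accurate or retentive, both conventions are stable, and under a payoff condition every strict Nash equilibrium (NE) has a BE nearby (his Proposition 3 and Corollary 1). Between the two ends, he gives a six-agent example in which the number of BE goes from one to three to two (his Proposition 4). In that example one agent is made much noisier than the rest.

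Three questions follow. Does non-monotonicity need differences between agents? Can it change the convention of the population at large? Does any law connect the two ends? To answer them I give every agent the same accuracy $\lambda$, forgetfulness $\psi$ and attention to forgone payoffs $\eta$, and vary only the precision $\beta=\lambda/\psi$.

I first study equilibrium selection. Take two disjoint compact sets of precisions below an explicit bound $\underline\beta$. I construct one network with the following properties. On the first set, the risk-dominant action takes over an arbitrarily large share of the population from every initial condition. On the second, the efficient convention persists in an arbitrarily large share. Making everyone more accurate can therefore destroy the efficient convention, make it sustainable again, and destroy it again, as often as one likes. The result covers belief-based learning ($\eta=1$). When mis-coordination payoffs are not too negative, it covers every $\eta$ above an explicit threshold.

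I also show where this result stops. It fails below the attention threshold. It fails above a second bound $\overline\beta$ on precision, and for $\eta=1$ the ratio of the two bounds tends to one as risk dominance becomes strong. Finally, a large share cannot be replaced by the whole population, because unanimous support for the efficient action is monotone in precision.

I then count BE under belief-based learning. On finitely many disjoint compact sets of precisions, any list of numbers from two upwards is the exact list of BE counts of some network. The number of pure NE can be prescribed independently. Below $\underline\beta$, any list of positive counts is attainable. This characterises the possible lists both below $\underline\beta$ and above $\overline\beta$.

\section{Literature Review}

The EWA rule is due to \citet{camerer}. With $\eta=1$ its fixed points are the logit equilibria of \citet{mckelvey}, and their equations are a network version of those in \citet{brock}. The dependence of such fixed points on noise has been studied closely in two-player games (e.g., \citet{kianercy} and \citet{pangallo}). In particular, \citet{kianercy} find additional rest points that exist only in a window of the two players' exploration rates. Heterogeneous noise also drives the stable mis-coordination in \citet{arigapudi}. The closest result on networks is Proposition 4 of \citet{guo}. Relative to it, I remove the heterogeneity and replace a single pattern of counts by all patterns.

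Stochastic log-linear learning \citep{blume} behaves differently. \citet{wang} show that its stationary probability of perfect coordination increases with the rationality parameter. That distribution ignores initial conditions, whereas the question here is whether an established convention survives under deterministic learning.

Related phenomena are known in statistical mechanics. \citet{schonmann} give an infinite tree on which the ferromagnetic Ising model in an external field has one Gibbs state at high and low temperatures and several in between. \citet{fernandez} construct ferromagnetic lattice systems with many phase transitions. These results concern Gibbs states of infinite systems rather than fixed points on finite networks.

Other work obtains flexibility by choosing the response function. \citet{haile} show that quantal response equilibrium can match any behaviour in a given game when the disturbances are unrestricted. \citet{avram} obtains at least any given number of stable equilibria in a threshold network by fitting the response to that number. I fix the logit response and the payoffs, choose only an unweighted graph, and control the outcome at many parameter values at once. I am not aware of an earlier result of this kind.

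Several tools are borrowed. Contagion along a chain, and the link-counting argument that limits contagion, come from \citet{morris}. The use of duality to approximate functions by sums of sigmoids follows \citet{cybenko}. Here the coefficients count agents and cannot be negative, so an additional argument is needed. \citet{nussbaum} study a related problem for polynomials with nonnegative coefficients.

Section \ref{sec:model} gives the model. Section \ref{sec:sel} treats selection, Section \ref{sec:num} treats the number of BE, and Section \ref{sec:con} lists what remains open. The longer proofs are in the Appendix.

\section{The Model}
\label{sec:model}

\subsection{Stage Game and Networks}

There are $n\geq2$ agents on a connected, undirected, unweighted network without loops. Its adjacency matrix is $G$, and agent $i$ has degree $d_i$. Each agent plays the game in Table \ref{tab} with all her neighbours and receives the sum of the payoffs.

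\begin{table}[h!]
\centering
\caption{the stage game}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $z,z$ & $y,x$\\ \hline
$D$ & $x,y$ & $w,w$\\ \hline
\end{tabular}
\end{table}

\begin{assumption}
\label{a1}
$z>w>x>y$, $w+x>z+y$ and $w>0$.
\end{assumption}

Thus $C$ is efficient and $D$ is risk-dominant. This is Assumption 4 of \citet{guo}.

\subsection{Behavioural Rules}

All agents have the same parameters $\psi>0$, $\lambda>0$ and $\eta\in[0,1]$. Let $\sigma(v)=1/(1+e^{-v})$, with inverse $\logit$. An agent with attraction difference $q_i$ plays $D$ with frequency $p_i=\sigma(\lambda q_i)$. She \emph{favours} $C$ if $p_i<1/2$. Let $m_i$ be the average of $p_j$ over her neighbours. The EWA dynamics of \citet{guo} are $\dot q_i=-\psi q_i+d_iR(p_i,m_i)$, where
\[
R(p,m)=\bigl(p+\eta(1-p)\bigr)\bigl(mw+(1-m)x\bigr)-(1-p+\eta p)\bigl(my+(1-m)z\bigr).
\]
Putting $v_i=\lambda q_i$ and rescaling time gives
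\begin{equation}
\label{dyn}
\dot v_i=-v_i+\beta d_iR(p_i,m_i),\qquad p_i=\sigma(v_i),\qquad \beta=\lambda/\psi .
\end{equation}
I call $\beta$ the \emph{precision}. It can be raised through either accuracy or memory.

\begin{definition}
A behavioural equilibrium (BE) is an asymptotically stable fixed point of (\ref{dyn}).
\end{definition}

\subsection{Parameter Space and Notations}

Expanding $R$ gives
\begin{equation}
\label{R}
R(p,m)=(1-p)\,c_0(m-r_0)+p\,c_1(m-r_1),
\end{equation}
where
\[
c_0=\eta(w-x)+z-y,\quad c_1=w-x+\eta(z-y),\quad r_0=\frac{z-\eta x}{c_0},\quad r_1=\frac{\eta z-x}{c_1}.
\]
The number $r_0$ is the share of $D$ among her neighbours above which a $C$-player starts to move towards $D$. Assumption \ref{a1} gives $0<c_1\leq c_0$ and $r_0>0$. Direct calculation gives
\begin{equation}
\label{ident}
c_0(1-2r_0)=\eta(w+x)-(z+y),\qquad c_0c_1(r_0-r_1)=(1-\eta^2)(wz-xy).
\end{equation}
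When $\eta=1$, we have $R(p,m)=c(m-r)$, with $c=w-x+z-y$ and $r=(z-x)/c<1/2$.

The next assumption is used only in Proposition \ref{p2}. Its payoff condition includes case (1) of Proposition 3 in \citet{guo}.

\begin{assumption}
\label{a2}
$\eta=1$ or $wz\geq xy$.
\end{assumption}

It implies $r_1\leq r_0$, and hence
\begin{equation}
\label{Rlow}
R(p,m)\geq-c_0r_0\ \text{ always},\qquad R(p,m)\geq c_1(m-r_0)\ \text{ if } m\geq r_0 .
\end{equation}

Two precisions will matter, and neither depends on the network:
\[
\underline\beta=\frac{1}{z-\eta x}\ln\frac{\eta w-y}{z-\eta x},\qquad
\overline\beta=\inf\Bigl\{\frac{\logit p}{R(p,p)}:\ 0<p<\tfrac12,\ R(p,p)<0\Bigr\}.
\]
The first is used only when $r_0<1/2$. It is then positive, and
\begin{equation}
\label{leaf}
\beta<\underline\beta\iff\sigma(-\beta c_0r_0)>r_0 .
\end{equation}
The second is finite because $R(0,0)<0$.

Call $\bar{\mathbf p}\in(0,1]^n$ a \emph{barrier} if $\logit\bar p_i\geq\beta d_iR(\bar p_i,\bar m_i)$ whenever $\bar p_i<1$. Since $R$ increases with $m$, system (\ref{dyn}) is cooperative. Its flow therefore preserves the coordinatewise order, and a trajectory is monotone if all coordinates of its initial velocity have the same weak sign \citep[Chapter 3]{smith}. This has two consequences.
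\begin{itemize}
\item[(M1)] If $\bar{\mathbf p}$ is a barrier and $\mathbf p(0)\leq\bar{\mathbf p}$, then $\mathbf p(t)\leq\bar{\mathbf p}$ for all $t\geq0$.
\item[(M2)] There is a least fixed point $\underline{\mathbf p}$, and every trajectory has $\liminf_{t}p_i(t)\geq\underline p_i$ for all $i$. In particular, $\underline{\mathbf p}$ lies below every barrier.
\end{itemize}
For (M1), replace the entries equal to one by $\sigma(V)$ with $V$ large. For (M2), compare with the increasing trajectory that starts at $v_i=-V$ for all $i$.

\section{Equilibrium Selection}
\label{sec:sel}

I distinguish two outcomes for the population as a whole.

\begin{definition}
Fix a network, a precision and $\epsilon\in(0,1/2)$.\\
(1) $D$ \emph{$\epsilon$-takes over} if there is a set of at least $(1-\epsilon)n$ agents who have $\liminf_t p_i(t)\geq1-\epsilon$ from every initial condition.\\
(2) $C$ \emph{$\epsilon$-persists} if there are $p_0>0$ and a set of at least $(1-\epsilon)n$ agents who have $p_i(t)\leq\epsilon$ for all $t\geq0$ whenever all initial frequencies are at most $p_0$.
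\end{definition}

The two outcomes exclude each other. I begin with three restrictions that hold on every network.

\begin{proposition}
\label{p1}
Suppose Assumption \ref{a1} holds.\\
(1) If at precision $\beta$ there is a fixed point in which every agent favours $C$, then there is one at every $\beta'>\beta$.\\
(2) If $\beta>\overline\beta$, then every network has such a fixed point.\\
(3) If $\eta(w+x)<z+y$, then there is $\epsilon>0$, depending only on $\eta$ and the payoffs, such that $D$ does not $\epsilon$-take over on any network at any precision.
\end{proposition}

\begin{proof}
(1) At the given fixed point $R(p_i,m_i)<0$ for all $i$. It is therefore a barrier at $\beta'$, and (M2) applies.

(2) Choose $p<1/2$ with $\beta R(p,p)<\logit p$. Since $d_i\geq1$, the constant profile $p$ is a barrier.

(3) By (\ref{ident}), $r_0>1/2$. Choose $\theta>1/2$ and $\delta>0$ with $\theta+\delta<1$ and $R(\delta,\theta+\delta)<0$. Put $S=\logit(\delta)/R(\delta,\theta+\delta)>0$. Start with the set of agents for whom $\beta d_i<S$. Add, one at a time, any agent who has more than a share $\theta$ of her neighbours in the current set. Let $Y$ be the final set.

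Adding $i$ lowers the number of links leaving the set by at least $(2\theta-1)d_i$. That number is initially at most $Sn/\beta$. Hence
\[
\sum_{i\in Y}\beta d_i\leq S'n,\qquad S'=S+\frac{S}{2\theta-1}.
\]
The profile equal to one on $Y$ and to $\delta$ elsewhere is a barrier, so $\underline p_i\leq\delta<1/2$ outside $Y$. Fewer than $n/2$ agents of $Y$ have $\beta d_i>2S'$. Thus more than half of all agents have $\underline p_i\leq\sigma(2S'\max|R|)$. Any $\epsilon<1-\sigma(2S'\max|R|)$ has the required property.
\end{proof}

Part (1) suggests that each network has a critical precision above which the efficient convention is safe. The first main result shows that this is false once an arbitrarily small minority may dissent.

\begin{proposition}
\label{p2}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\eta(w+x)>z+y$. Let $I_C$ and $I_D$ be disjoint compact subsets of $(0,\underline\beta)$, and let $\epsilon\in(0,1/2)$. Then there is a connected network on which $C$ $\epsilon$-persists at every $\beta\in I_C$ and $D$ $\epsilon$-takes over at every $\beta\in I_D$.
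\end{proposition}

The Appendix contains the proof.

The mechanism is that agents with few links have little at stake, and so behave noisily even though their parameters are the same as everyone else's. By (\ref{leaf}), an agent with a single link plays $D$ with frequency above $r_0$ whatever her neighbour does. An agent surrounded by such leaves is driven to $D$, and I call her an \emph{anchor}.

Now take a group that plays $C$ and attach further agents, called \emph{sensors}, to it. A sensor linked only to the group moves towards $C$ as precision rises. A sensor also linked to enough anchors moves towards $D$. The speeds of these movements depend on the sensors' degrees. By choosing how many sensors of each kind there are, their total effect on the group can be made to approximate any continuous function of $\beta$. The group abandons $C$ where this function is positive, and a long chain of further groups follows it.

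Proposition \ref{p1} shows how little of this can be strengthened. By part (1), dissenters are unavoidable whenever a point of $I_C$ lies below a point of $I_D$. By part (3), the attention condition is sharp apart from the case of equality. When $wz\geq xy$, Assumption \ref{a1} forces $w+x>0$,\footnote{Otherwise $x\leq-w$ and $y<-z$, so $xy>wz$.} and the threshold is
\[
\eta^*=\frac{z+y}{w+x}.
\]
It equals $2/3$ for the payoffs of Example 1 in \citet{guo}. It is negative for those of his Proposition 4, so there the result includes pure reinforcement learning.

By part (2), $\underline\beta$ cannot be replaced by anything larger than $\overline\beta$. For $\eta=1$,
\[
c\underline\beta=\frac1r\ln\frac{1-r}{r}\ \leq\ \inf_{0<p<r}\frac{1}{r-p}\ln\frac{1-p}{p}=c\overline\beta .
\]
Taking $p=r/\ln(1/r)$ shows that $\overline\beta/\underline\beta\to1$ as $r\to0$. The range of precisions is thus asymptotically the best possible when risk dominance is strong.

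\section{The Number of Behavioural Equilibria}
\label{sec:num}

This section takes $\eta=1$, as does the example in Proposition 4 of \citet{guo}. The first statement records the restrictions on the count. Results of this type are known for analytic cooperative systems \citep{jiang}, and I include a direct proof.

\begin{proposition}
\label{p3}
Suppose Assumption \ref{a1} holds and $\eta=1$. Every network has at least one BE, and at least two if $\beta>\overline\beta$.
\end{proposition}

The second main result is a converse.

\begin{proposition}
\label{p4}
Suppose Assumption \ref{a1} holds and $\eta=1$. Let $I_1,\dots,I_J$ be pairwise disjoint nonempty compact subsets of $(0,\infty)$.\\
(1) For any integers $N_1,\dots,N_J,N_\infty\geq2$, some connected network has exactly $N_j$ BE at every $\beta\in I_j$, for each $j$, and has exactly $N_\infty$ pure NE, all of them strict.\\
(2) If all the $I_j$ lie in $(0,\underline\beta)$, then for any integers $N_1,\dots,N_J\geq1$, some connected network has exactly $N_j$ BE at every $\beta\in I_j$, for each $j$.
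\end{proposition}

Both proofs are in the Appendix. Together they give the following characterisation.

\begin{corollary}
Suppose Assumption \ref{a1} holds and $\eta=1$, and fix $0<\beta_1<\dots<\beta_J$. If $\beta_J<\underline\beta$, a list of $J$ integers gives the numbers of BE of some network at these precisions if and only if all its entries are at least one. If $\beta_1>\overline\beta$, it does so if and only if all its entries are at least two.
\end{corollary}

Proposition \ref{p4} also shows that the limiting relation between BE and NE in \citet{guo} cannot be made uniform over networks. At any given precision, however high, a network with two pure NE can have a million BE, and a network with a million strict NE can have two BE.

\medskip
\noindent\textbf{Example 1:} Take the payoffs in Proposition 4 of \citet{guo}: $z=3$, $y=-5$, $x=0$ and $w=2$. Then $c=10$, $r=0.3$, $\underline\beta\approx0.282$ and $\overline\beta\approx1.10$. There is a group of seven agents, and there are four anchors with $300M$ leaves each. There are $13M$ sensors linked to the whole group, and $7M$ sensors linked to the whole group and all four anchors. The integer $M$ is large.

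For $\beta\leq0.27$, a leaf plays $D$ with frequency at least $\sigma(-0.81)>0.3078$. Since $300\times0.0078>7\times0.3$, the anchors are driven to $D$. If the group plays $C$, its neighbours play $D$ with average frequency
\[
0.65\,\sigma(-21\beta)+0.35\,\sigma(7\beta).
\]
At $\beta=0.05$, $0.15$ and $0.27$ this is about $0.374$, $0.286$ and $0.306$. Only the middle value is below $r$. By Lemma \ref{l2} in the Appendix, the numbers of BE at these precisions are $1$, $2$ and $1$. The group can sustain $C$ at $\beta=0.15$, and it loses this ability when everyone's precision rises to $0.27$. \rule{0.5em}{0.5em}

\section{Concluding Remarks}
\label{sec:con}

Unequal degrees are enough to make identical learners respond to precision in a prescribed way. Under the conditions of Proposition \ref{p2}, this is true of the convention followed by nearly the whole population. Under belief-based learning it is also true of the exact number of BE. In these ranges, comparative statics of either outcome in accuracy or memory need assumptions on the network.

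Several questions remain. I have not determined which patterns of selection are possible between $\underline\beta$ and $\overline\beta$. This gap is wide when risk dominance is weak, since $c\underline\beta\to0$ as $r\to1/2$. Proposition \ref{p2} does not cover the boundary $\eta(w+x)=z+y$, or $\eta<1$ with $wz<xy$, and the exact counts are proved only for $\eta=1$. Finally, the proofs give no bound on the size of the networks. It would be useful to know how many reversals $n$ identical agents can produce.

\section{Appendix}

\noindent\textbf{Approximation with nonnegative weights:}

Let $I\subset(0,\infty)$ be nonempty and compact. Let $\hat I=I\cup\{\infty\}$, where $\infty$ is an isolated point. It will represent exact best responses.

\begin{lemma}
\label{l1}
Let $\rho\in(0,1)$ and $E_+,E_-,\gamma>0$. For $k\geq k_0$, let $a_k,b_k$ be continuous functions on $\hat I$ that vanish at $\infty$ and satisfy, uniformly on $I$,
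\[
a_k(\beta)=e^{-kE_+\beta}\bigl(1+O(e^{-\gamma k})\bigr),\qquad
b_k(\beta)=e^{-kE_-\beta}\bigl(1+O(e^{-\gamma k})\bigr).
\]
Then every continuous function on $\hat I$ is a uniform limit of finite linear combinations, with nonnegative coefficients, of the functions $1-a_k-\rho$ and $b_k-\rho$.
\end{lemma}

\begin{proof}
Suppose not. By the Hahn--Banach and Riesz theorems, there is a nonzero finite signed measure $\nu$ on $\hat I$ under which all these functions have nonnegative integrals. Letting $k\to\infty$ gives $(1-\rho)\nu(\hat I)\geq0$ and $-\rho\nu(\hat I)\geq0$. Hence $\nu(\hat I)=0$, and
\[
\alpha_k:=-\int a_k\,d\nu\geq0,\qquad\alpha'_k:=\int b_k\,d\nu\geq0 .
\]
Since $\nu$ is nonzero and has total mass zero, its restriction to $I$ is nonzero. Let $\beta_*$ be the least point of its support. The series
\[
\Phi(\zeta)=\sum_{k\geq k_0}\bigl(E_+\alpha_ke^{kE_+\zeta}+E_-\alpha'_ke^{kE_-\zeta}\bigr)
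\]
converges for $\operatorname{Re}\zeta<\beta_*$. Summing the leading terms of $a_k$ and $b_k$ gives
\[
\Phi(\zeta)=\int_I(h_--h_+)(\beta-\zeta)\,d\nu(\beta)+\Phi_1(\zeta),\qquad
h_\pm(u)=\frac{E_\pm e^{-k_0E_\pm u}}{1-e^{-E_\pm u}} .
\]
The function $\Phi_1$ collects the error terms, and is holomorphic for $\operatorname{Re}\zeta<\beta_*+\gamma/\max(E_+,E_-)$. Both $h_+$ and $h_-$ have a simple pole with residue one at zero, so their difference is holomorphic in a strip around the real axis. Thus $\Phi$ extends holomorphically to a neighbourhood of $\beta_*$.

Landau's theorem states that if a general Dirichlet series has nonnegative coefficients and a finite abscissa of convergence, then its sum is singular at that real point \citep[Theorem 10]{hardy}. It follows that the series for $\Phi$ converges at some real $\zeta_1>\beta_*$. We may take $\zeta_1\leq\beta_*+\gamma/E_+$. Then $\alpha_k=O(e^{-kE_+\zeta_1})$, and so
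\[
\int_Ie^{-kE_+\beta}\,d\nu(\beta)=O(t_1^k),\qquad t_1=e^{-E_+\zeta_1}.
\]
These integrals are the moments of the image $\mu$ of $\nu|_I$ under $\beta\mapsto e^{-E_+\beta}$. Expanding in powers of $1/\tau$ shows that $\int(\tau-t)^{-1}d\mu(t)$ extends holomorphically to $|\tau|>t_1$. By the Stieltjes inversion formula, $\mu$ vanishes on $(t_1,\infty)$. But its support contains $e^{-E_+\beta_*}>t_1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $I=I_C\cup I_D$, which we may assume is nonempty, and let $\beta_1=\min I$. By (\ref{ident}), $r_0<1/2$. Reducing $\epsilon$ only strengthens the claim, so assume that $(1-\epsilon)/2>r_0$ and $R(\epsilon,\epsilon)<0$.

\medskip\noindent\textit{Step 1: sensors.} In a fixed point, an agent of degree $d$ whose neighbours have average $m$ satisfies
\begin{equation}
\label{resp}
\logit p=\beta dR(p,m).
\end{equation}
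The least solution of (\ref{resp}) is nondecreasing in $m$, because $R$ increases with $m$ and $\logit p\to-\infty$ as $p\to0$. Denote it by $g_k^+(m,\beta)$ when $d=2k$, and by $g_k^-(m,\beta)$ when $d=k$.

By (\ref{Rlow}) and $R(0,0)<0$, there are $\xi,\kappa>0$ such that $R\geq\kappa$ on $[0,1]\times[\frac12-\xi,\frac12+\xi]$ and $R\leq-\kappa$ on $[0,\xi]^2$. On these two sets, the map $p\mapsto\sigma(\beta dR(p,m))$ is within $e^{-\beta_1\kappa d}$ of one and of zero respectively, and its derivative is $O(de^{-\beta_1\kappa d})$. For $k\geq k_0$, with $k_0$ large, it is therefore a uniform contraction of $[0,1]$ in the first case and of $[0,\xi]$ in the second. Its fixed point is the least solution of (\ref{resp}). Hence $g_k^+$ and $g_k^-$ are jointly continuous for $\beta\in I$ and $m$ near $\frac12$ and $0$ respectively.

Substituting the exponential bounds back into (\ref{resp}) shows that
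\[
a_k=1-g_k^+(\tfrac12,\cdot),\qquad b_k=g_k^-(0,\cdot)
\]
satisfy the hypothesis of Lemma \ref{l1}, with $E_+=2R(1,\frac12)$ and $E_-=-R(0,0)$. So there are finitely many positive weights $\omega_k^\pm$ such that
\[
f(\beta):=\sum_k\omega_k^+\bigl(g_k^+(\tfrac12,\beta)-r_0\bigr)+\sum_k\omega_k^-\bigl(g_k^-(0,\beta)-r_0\bigr)
\]
is at least $1$ on $I_D$ and at most $-1$ on $I_C$.

\medskip\noindent\textit{Step 2: the network.} Choose $K$ larger than every index $k$ used, and so large that
\begin{equation}
\label{K}
\beta_1Kc_1\Bigl(\frac{1-\epsilon}2-r_0\Bigr)\geq\logit(1-\epsilon),\qquad
\beta_1KR(\epsilon,\epsilon)\leq\logit\epsilon .
\end{equation}
The network has three parts.
\begin{itemize}
\item There are layers $B_0,\dots,B_L$ of $K$ agents each. Every agent in a layer is linked to all agents in the adjacent layers.
\item There are as many anchors as the largest index $k$ of a weight $\omega_k^+$ (none if there is no such weight). Each anchor has $M^2$ leaves.
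\item Arrange $B_0$ in a cyclic order. For each weight $\omega_k^\pm$ and each of the $K$ arcs of $k$ consecutive agents, there are $\lceil M\omega_k^\pm/k\rceil$ sensors of type $(\pm,k)$ linked to that arc. Sensors of type $(+,k)$ are also linked to the first $k$ anchors.
\end{itemize}
This network is connected. Each agent in $B_0$ is linked to $M\omega_k^\pm+O(1)$ sensors of type $(\pm,k)$ and to $K$ other agents. The estimates below are for $M\to\infty$, and are uniform in $\beta\in I$ and $L\geq1$.

\medskip\noindent\textit{Step 3: $\beta\in I_D$.} Consider the least fixed point. By (\ref{Rlow}), (\ref{leaf}) and compactness, each leaf has $p_i\geq r_0+\delta$ for a constant $\delta>0$. An anchor has $M^2$ leaves and $O(M)$ other neighbours. She therefore has $m_i\geq r_0+\delta/2$, and $p_i=1-o(1)$ by (\ref{Rlow}).

A sensor of type $(+,k)$ then has $m_i\geq\frac12-o(1)$, and so $p_i\geq g_k^+(\frac12,\beta)-o(1)$. A sensor of type $(-,k)$ has $p_i\geq g_k^-(0,\beta)$. For $i\in B_0$ this gives
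\[
d_i(m_i-r_0)\geq M\bigl(f(\beta)-o(1)\bigr)\geq M/2,
\]
so $p_i\geq1-\epsilon$ by (\ref{Rlow}). If $p_i\geq1-\epsilon$ on $B_{\ell-1}$, then agents in $B_\ell$ have $m_i\geq(1-\epsilon)/2$ and $d_i\geq K$. By (\ref{Rlow}) and (\ref{K}), they too have $p_i\geq1-\epsilon$. By induction and (M2), $\liminf_tp_i(t)\geq1-\epsilon$ on all layers, from every initial condition.

\medskip\noindent\textit{Step 4: $\beta\in I_C$.} Let $\bar p_i$ equal $1$ on anchors and leaves, $1/M$ on $B_0$, and $\epsilon$ on the other layers. Give the sensors the values $g_k^+(\frac12+\frac1{2M},\beta)$ and $g_k^-(\frac1M,\beta)$. The barrier inequality holds with equality for sensors. It holds on $B_1,\dots,B_L$ by (\ref{K}), once $1/M\leq\epsilon$. For $i\in B_0$ we have $d_i=O(M)$ and $d_i(\bar m_i-r_0)=M(f(\beta)+o(1))\leq-M/2$. By (\ref{R}), for large $M$,
\[
\beta d_iR(1/M,\bar m_i)\leq-\beta_1c_0M/4\leq\logit(1/M).
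\]
So $\bar{\mathbf p}$ is a barrier. By (M1), all layers keep $p_i(t)\leq\epsilon$ if all initial frequencies are at most $\min_i\bar p_i$.

Finally, fix $M$ large enough for Steps 3 and 4. Then take $L$ so large that the layers contain a share $1-\epsilon$ of all agents.
\end{proof}

In the remaining proofs $\eta=1$. Dividing the payoffs by $c$ and multiplying $\beta$ by $c$, I assume $c=1$. Then (\ref{dyn}) reads $\dot v_i=-v_i+\beta\sum_jG_{ij}(p_j-r)$.

\begin{proof}[Proof of Proposition \ref{p3}]
Let
\[
\Psi(\mathbf p)=\sum_i\bigl[p_i\ln p_i+(1-p_i)\ln(1-p_i)\bigr]-\frac\beta2\sum_{i,j}G_{ij}(p_i-r)(p_j-r).
\]
Then $\dot p_i=-p_i(1-p_i)\partial_i\Psi$, so $\Psi$ strictly decreases away from fixed points. Consider the box $[\frac12,1]^n$. If $\beta>\overline\beta$, consider also $[0,p_0]^n$, where $p_0<r$ and $\logit p_0>\beta(p_0-r)$. In either box, $\partial_i\Psi$ is negative (possibly $-\infty$) on the lower $i$-th face and positive (possibly $+\infty$) on the upper one. All minimisers of $\Psi$ over the box are therefore interior. Choose a minimiser $\mathbf p^*$ with the largest coordinate sum.

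I claim that $\mathbf p^*$ is an isolated critical point. This is clear if the Hessian is nonsingular. Otherwise its least eigenvalue is zero. Its off-diagonal part is $-\beta G$, so by the Perron--Frobenius theorem its kernel is spanned by a positive vector $\mathbf e$. By the implicit function theorem, the points near $\mathbf p^*$ at which $\nabla\Psi$ is a multiple of $\mathbf e$ form an analytic curve $\mathbf p^*+t\mathbf e+O(t^2)$. Along it, $\mathbf e\cdot\nabla\Psi$ either has an isolated zero at $t=0$ or vanishes identically. In the second case the curve consists of minimisers, some with a larger coordinate sum. This proves the claim.

Hence $\mathbf p^*$ is a strict local minimum with no other fixed point nearby, and it is asymptotically stable by Lyapunov's theorem. The two boxes are disjoint, so they give different BE.
\end{proof}

\noindent\textbf{Networks of blocks and sensors:}

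Let $H$ be a finite set of disjoint \emph{blocks}, where block $h$ has $A_h$ agents. A \emph{type} is a nonempty set $S\subseteq H$, and it has a weight $\omega_S\geq0$. Every block is assumed to belong to a type of positive weight. The network $G_M$ has $\lceil M\omega_S\rceil$ sensors of type $S$, each linked to all members of all blocks in $S$. There are no other links. If the common degree $d$ of the members of block $h$ makes $rd$ an integer, add one more sensor of type $\{h\}$.\footnote{This adjustment is needed only for counting NE. The count of BE is the same without it.}

For $s\in[0,1]^H$ put
\[
u_S(s)=\sum_{h\in S}A_h(s_h-r),\qquad
F_h(s,\beta)=\sum_{S\ni h}\omega_S\bigl(\sigma(\beta u_S(s))-r\bigr).
\]
A profile $s\in\{0,1\}^H$ is \emph{accepted} at $\beta$ if $(2s_h-1)F_h(s,\beta)>0$ for all $h$. It is \emph{rejected} if this quantity is negative for some $h$.

At $\beta=\infty$, read $\sigma(\beta u)$ as one if $u>0$, as zero if $u<0$, and as an arbitrary number in $[0,1]$ if $u=0$. Acceptance at $\infty$ also requires $u_S(s)\neq0$ for all types of positive weight. Rejection at $\infty$ requires a block whose inequality holds for all choices of the arbitrary numbers.

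\begin{lemma}
\label{l2}
Suppose that at each $\beta\in I$ every $s\in\{0,1\}^H$ is accepted or rejected. Then, for all large $M$ and all $\beta\in I$, the number of BE of $G_M$ equals the number of accepted profiles. If every profile is accepted or rejected at $\infty$, then for large $M$ the number of pure NE equals the number accepted at $\infty$, and these NE are strict.
\end{lemma}

\begin{proof}
Members of a block have the same neighbours, so in a fixed point they share a frequency $\pi_h$. Sensors of type $S$ then have frequency $\sigma(\beta u_S(\pi))$. Fixed points thus correspond one-to-one to solutions of
\begin{equation}
\label{red}
\pi_h=\sigma\bigl(\beta MF_h(\pi,\beta)+e_h(\pi,\beta)\bigr),\qquad h\in H.
\end{equation}
The terms $e_h$ come from rounding and the added sensors. They and their derivatives in $\pi$ are bounded independently of $M$. The Jacobian of (\ref{dyn}) is similar to $-\mathrm{Id}+\beta\Delta G\Delta$, where $\Delta$ is diagonal with entries $\sqrt{p_i(1-p_i)}$.

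By compactness there is $\delta>0$ with $|\min_h(2s_h-1)F_h(s,\beta)|\geq2\delta$ for all $s\in\{0,1\}^H$ and $\beta\in I$. Choose $\xi\in(0,\frac12)$ so that $|F_h(\pi,\beta)-F_h(s,\beta)|\leq\delta$ for all $h$, all $\beta\in I$ and all $\pi$ in
\[
Q_s=\{\pi\in[0,1]^H:\|\pi-s\|_\infty\leq\xi\}.
\]
Let $M$ be large. There are three cases.

If $s$ is rejected, then for some $h$ the right side of (\ref{red}) lies on the opposite side of $\frac12$ from $s_h$ throughout $Q_s$. So $Q_s$ contains no solution.

If $s$ is accepted, then on $Q_s$ the right side of (\ref{red}) is exponentially close to $s$ and has exponentially small derivatives as $M$ grows. It is a contraction of $Q_s$, so there is exactly one solution there. Every link has one end in a block. At this solution the $O(M)$ nonzero entries of $\Delta G\Delta$ are therefore exponentially small, and the solution is a BE.

A solution outside all the $Q_s$ has $\xi<\pi_h<1-\xi$ for some $h$. A member of that block is linked to a number of sensors of order $M$. Their frequencies are bounded away from zero and one, since their degrees are bounded. The principal submatrix of $\Delta G\Delta$ on this star has an eigenvalue of order $\sqrt M$. The largest eigenvalue of the symmetric matrix $\Delta G\Delta$ is at least as large, so the fixed point is unstable.

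For pure NE, note that a block member is never indifferent, because $rd$ is not an integer. Members of a block therefore play alike, and this defines a profile $s$. Sensors best respond to $s$. A member of block $h$ gains $MF_h(s,\infty)+O(1)$ from playing $D$ rather than $C$, where the arbitrary numbers are the shares of indifferent sensors who play $D$. A rejected profile thus gives no NE. An accepted profile gives exactly one, and it is strict.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p4}]
Let $I=\bigcup_{j\leq J}I_j$ and $I_\infty=\{\infty\}$. For any $E>0$, Lemma \ref{l1} applies to $a_k=b_k=\sigma(-\beta kE)$. Since $1-\sigma(-v)=\sigma(v)$, every continuous function on $\hat I$ can be approximated uniformly by finite sums
\begin{equation}
\label{cone}
\sum_{k\in\mathbb Z\setminus\{0\}}\omega_k\bigl(\sigma(\beta kE)-r\bigr),\qquad\omega_k\geq0 .
\end{equation}
By a small perturbation, we may require that not all the weights vanish.

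\medskip\noindent\textit{Step 1: the weights.} Consider part (1), and let $L=\max\{N_1,\dots,N_J,N_\infty\}-2$. For $1\leq\ell\leq L$, define $\chi_\ell$ on $\hat I$ as follows: on $I_j$ it equals one if $\ell>N_j-2$ and zero otherwise. This function is continuous. Put $\mu_\ell=4^{-\ell}$ for $2\leq\ell\leq L$ and $\mu_1=\mu_{L+1}=0$. Choose a sum $T_\ell$ of the form (\ref{cone}), with $E=r$ and weights $\omega_{\ell,k}$, such that on $\hat I$
\begin{equation}
\label{T}
\Bigl|T_\ell-4^{-\ell}\bigl(\tfrac12-\chi_\ell\bigr)+(1-r)\mu_\ell-r\mu_{\ell+1}\Bigr|\leq\frac{4^{-\ell}}8 .
\end{equation}

\medskip\noindent\textit{Step 2: switches and followers.} By Dirichlet's approximation theorem, there is a sequence of pairs of positive integers $(A,a)$ with $A\to\infty$ and $A(1-r)-ar\to0$. Put $K=\lceil A/r\rceil$. Far enough along the sequence, $1\leq a-k\leq K$ for every index $k$ used in Step 1.

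Take $L$ blocks of size $A$, called \emph{switches} and numbered $1,\dots,L$. Take $K$ blocks of size one, called \emph{followers}. Introduce two families of types:
\begin{itemize}
\item switch $\ell$ with the first $a-k$ followers, of weight $\omega_{\ell,k}$;
\item switches $\ell-1$ and $\ell$ with all the followers, of weight $\mu_\ell$, for $2\leq\ell\leq L$.
\end{itemize}

Suppose all followers are in state $1$. Then $u_S\geq A\bigl((1-r)^2/r-r\bigr)+O(1)$ in the first family, and $u_S\geq A\bigl((1-r)/r-2r\bigr)$ in the second. Both bounds tend to $+\infty$ because $r<1/2$. For large $A$, every switch therefore has $F_\ell>0$, whatever the states of the switches.

Suppose instead that all followers are in state $0$. In the two families respectively,
\[
u_S=kr-A(1-s_\ell)+o(1),\qquad u_S=A(s_{\ell-1}+s_\ell-1-2r)+O(1).
\]
So $\sigma(\beta u_S)$ tends to $s_\ell\,\sigma(\beta kr)$ and to $s_{\ell-1}s_\ell$ respectively, uniformly on $\hat I$. If $s_\ell=0$, then $F_\ell<0$ for large $A$. If $s_\ell=1$, put $s_0=1$ and $s_{L+1}=0$. By (\ref{T}),
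\begin{align*}
F_\ell&=T_\ell+\mu_\ell(s_{\ell-1}-r)+\mu_{\ell+1}(s_{\ell+1}-r)+o(1)\\
&=4^{-\ell}\bigl(s_{\ell-1}-\chi_\ell-\tfrac12+\vartheta\bigr),\qquad|\vartheta|\leq\tfrac14+\tfrac18+o(1).
\end{align*}
For large $A$ this is positive if $s_{\ell-1}=1$ and $\chi_\ell=0$, and negative otherwise. Fix $A$ so large that all these signs hold, and that no $u_S$ vanishes when the followers agree.

\medskip\noindent\textit{Step 3: the leader.} Let $W$ be the total weight introduced so far, and fix $\Omega>2W/r$. Add a block $g$ of size $A'$, called the \emph{leader}. Add one type, consisting of $g$ and all the followers, with weight $\Omega$. For large $A'$, this type has $u_S\neq0$ and $|\sigma(\beta u_S)-s_g|\leq r/2$ at every profile and every $\beta\in\hat I$. Its contribution to $F_h$ has the sign of $s_g-\frac12$ and has size at least $\Omega r/2>W$. So $F_h$ has that sign for the leader and for every follower, whatever the other types contribute.

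Any profile in which a follower differs from the leader is therefore rejected. Among the others, Step 2 shows that the following are accepted at $\beta\in I_j$, including $j=\infty$:
\begin{itemize}
\item the profile in which every block is in state $1$;
\item for each $t=0,\dots,N_j-2$, the profile in which switches $1,\dots,t$ are in state $1$ and every other block is in state $0$.
\end{itemize}
All remaining profiles are rejected. Exactly $N_j$ profiles are accepted and $G_M$ is connected, so Lemma \ref{l2} proves part (1).

\medskip\noindent\textit{Step 4: part (2).} Carry out Steps 1 to 3 for the numbers $\max\{N_j,2\}$ and $N_\infty=2$. The weight $\Omega$ does not depend on $A'$, which may still be increased. Choose a sum $T'$ of the form (\ref{cone}), with $E=1-r$ and weights $\omega'_k$, such that $T'>2\Omega$ on the sets $I_j$ with $N_j=1$ and $T'<-2\Omega$ on the others. Let $(A',a')$ run through pairs of positive integers with $A'\to\infty$ and $a'(1-r)-A'r\to0$.

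Add blocks of size one, called anchors, as many as the largest $a'+k$ with $\omega'_k>0$. The type consisting of the leader and the first $a'+k$ anchors gets weight $\omega'_k$. Each anchor also forms a type on her own, with a weight $\Omega'$ such that
\[
\Omega'\bigl(\sigma(-\beta r)-r\bigr)>\sum_k\omega'_k\qquad\text{for all }\beta\in I .
\]
Such a weight exists by (\ref{leaf}). Every anchor now has $F_h>0$ at every profile, so a profile with an anchor in state $0$ is rejected.

Suppose all anchors are in state $1$. If $s_g=1$, every type containing the leader has $u_S>0$, so $F_g>0$. If $s_g=0$, the new types containing the leader have $u_S=k(1-r)+o(1)$, so $|F_g-T'|\leq\Omega+o(1)$. For large $A'$, $F_g$ is then positive where $N_j=1$ and negative elsewhere on $I$. The functions $F_h$ of followers and switches have not changed.

Where $N_j=1$, only the profile with every block in state $1$ is thus accepted. Elsewhere the $N_j$ profiles of Step 3 are accepted, with all anchors in state $1$. All other profiles are rejected, the network is connected, and Lemma \ref{l2} completes the proof.
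\end{proof}

\end{document}
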